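# Concave Minimization in Four Variables Without Enumerating the Vertices

Claude

*Autonomous unpublished manuscript*

A polytope defined by $m$ inequalities in four variables can have on the order of $m^2$ vertices, all of them strong local minima of a concave quadratic. We show that a concave polynomial of fixed degree can nevertheless be minimized exactly over any such polytope in $O(m^{2-\gamma})$ expected arithmetic operations. The data are arbitrary real numbers, and $\gamma>0$ is a very small constant that depends only on the degree. In particular, the largest empty sphere problem in three dimensions can be solved in subquadratic expected time. The algorithm rests on a structure theorem: for an absolute constant $\delta>0$, every simple four-dimensional polytope with $m$ facets has $O(m^{2-\delta})$ two-dimensional faces that together contain all of its edges.

---

THE GLOBAL MINIMUM of a concave function over a polytope is attained at a vertex. We ask how many vertices must be examined to solve

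$$(P)\qquad \text{minimize}_{x\in\Omega}\ f(x),$$

where $\Omega\subset R^4$ is nonempty, bounded and defined by $m$ linear inequalities, and $f$ is concave on $R^4$.

Kalantari [1985] showed that any vertices of a polytope can be made strong local minima of a differentiable concave function, with nearly arbitrary values. He concluded that an algorithm might have to enumerate them all. His function has one term for each prescribed vertex, so it leaves open whether an objective with a short description can force enumeration.

Four is the first dimension in which the number of vertices can be superlinear in $m$. A product of two regular polygons centered at the origin has up to $m^2/4$ vertices, each a strong local minimum of $-\|x\|^2$. Enumeration takes $O(m^2)$ expected time (Clarkson and Shor [1989]), and less when there are few vertices (Chan, Snoeyink and Yap [1997]). To our knowledge, no smaller worst-case exponent has been published for (P), even for quadratic $f$, or for its special case, the largest empty sphere problem in $R^3$.

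We break this bound for every polynomial objective of fixed degree. The reason is that a simple 4-polytope with nearly $m^2$ vertices looks, around almost every vertex, like a product of two polygons. Such pieces can be searched without listing their vertices.

The closest algorithmic work is on the width of a point set in $R^3$ (Chazelle et al. [1993], Agarwal and Sharir [1996]). There, quadratically many candidates are searched in subquadratic time, but the problem itself presents them as pairs drawn from two short lists. Our main task is to show that an arbitrary polytope has a similar structure.

In polar form, our structure theorem implies that a simplicial 4-polytope with $m$ vertices has only $O(m^{2-\delta})$ pairwise edge-disjoint triangles. Károlyi and Solymosi [2002] studied a related question of Kalai about arbitrary triangles in $R^3$, and Nevo, Santos and Wilson [2016] give related constructions of polytopes and spheres.

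Section 1 proves the structure theorem, and Section 2 gives the algorithm.

## 1. THE STRUCTURE THEOREM

In this section polytopes are four-dimensional and simple, so each vertex lies on exactly four facets. We identify a facet with an affine function that vanishes on it and is positive in the interior. Writing a point $x$ as $(x,1)$ makes these functions linear on $R^5$. Square brackets denote the determinant of five of them. Faces are named by their facets: $ab$ is a 2-face and $abc$ is an edge. A *cover* is a set of 2-faces that together contain all edges.

**THEOREM 1.** *There is an absolute constant $\delta>0$ such that every simple 4-polytope with $m$ facets has a cover of size $O(m^{2-\delta})$.*

We first show that a polytope with a small cover consists mostly of grids, and that hyperplanes can cut thin diagonal bands from a grid in only a few places. From a polytope with no small cover we then extract grids in which this happens too often.

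### Grids

Two sequences of linear functions, the *rows* $a_i$ and the *columns* $b_j$, each with at least three terms, form a *grid* if all determinants

$$[a_ha_ia_jb_kb_l]\quad(h<i<j,\ k<l),\qquad [a_ha_ib_jb_kb_l]\quad(h<i,\ j<k<l)$$

are nonzero and have the same sign. We orient $R^5$ so that they are positive. The property survives passing to subsequences, reversing either sequence, and exchanging the two. The first lemma is a variant of Fekete's criterion for total positivity.

**LEMMA 1.** *It suffices to check the determinants in which the three rows, or the three columns, are consecutive.*

*Proof.* We use induction on the sum of the ranges of the row and column indices. By symmetry, consider $[a_ha_ia_jb_kb_l]$ with $j>h+2$. Choose $n\ne i$ with $h<n<j$. Choose $p$ strictly between $k$ and $l$ if possible, and otherwise so that $\{k,l,p\}$ is a set of consecutive indices.

Work in the plane obtained by factoring out $a_i,b_k,b_l$, with determinant $\langle u,w\rangle=[u\,w\,a_ib_kb_l]$. Put $a'_e=a_e$ for $e<i$ and $a'_e=-a_e$ for $e>i$. By induction, $\langle a'_e,b_p\rangle$ has one nonzero sign for $e=h,n,j$, so these three vectors lie in an open half-plane. Also by induction, $\langle a'_h,a'_n\rangle>0$ and $\langle a'_n,a'_j\rangle>0$. Hence $\langle a'_h,a'_j\rangle=[a_ha_ia_jb_kb_l]>0$. ∎

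In a grid, define $x(h,i;k,l)\in R^5$, for $h<i$ and $k<l$, by requiring

$$u(x(h,i;k,l))=[a_ha_ib_kb_l\,u]$$

for all linear $u$.

Fix $h$ and $i$, and write $z(k,l)=x(h,i;k,l)$ and $z_j=z(j,j+1)$. In the subspace $a_h=a_i=0$, the inequalities $b_j\ge0$ define the cone over a convex polygon. Its sides are the columns, in order, and the $z_j$ are consecutive vertices. The point $z(k,l)$ violates exactly the sides between $k$ and $l$. For linear $u$ we therefore have the following facts, together with their analogues for two fixed columns.

(a) The indices with $u(z_j)<0$ form an interval in the cyclic order. Consequently, the ratio of two linear functions that are positive at all $z_j$ consists of at most three monotone pieces as a function of $j$.

(b) If $u$ is positive at $z_k$ and $z_{l-1}$ and negative at a vertex between them, then $u(z(k,l))<0$. Indeed, that vertex lies in the cone spanned by $z_k$, $z(k,l)$ and $z_{l-1}$.

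(c) If $u$ is positive at $z_k,\dots,z_{l-1}$ and negative at some $z_j$, then $u(z(k,l))>0$. Indeed, the segment from $z_j$ to $z(k,l)$ meets the boundary of the polygon between $z_k$ and $z_{l-1}$.

(d) If $j<k<l$, then $z_k$ is a nonnegative combination of $z(j,k)$ and $z(k,l)$.

Now put

$$x_{ij}=x(i,i+1;j,j+1),\quad F_{ij}=[a_{i-1}a_ia_{i+1}b_jb_{j+1}],\quad G_{ij}=[a_ia_{i+1}b_{j-1}b_jb_{j+1}].$$

Then

$$\frac{x_{i-1,j-1}}{F_{i,j-1}G_{i-1,j}}+\frac{x_{ij}}{F_{ij}G_{ij}}=\frac{x_{i-1,j}}{F_{ij}G_{i-1,j}}+\frac{x_{i,j-1}}{F_{i,j-1}G_{ij}},\tag{1}$$

as one checks by applying $a_i$, $a_{i\pm1}$, $b_j$ and $b_{j\pm1}$ to both sides. This is the discrete Laplace equation of a net of planar quadrilaterals (see Bobenko and Suris [2008]).

### Small Covers Give Large Grids

Let $\mathcal C$ be a cover of a polytope. Call a 2-face *free* if it is not in $\mathcal C$. Call a vertex *regular* if exactly two pairs of its facets belong to $\mathcal C$ and these pairs are disjoint. A *tile* is a free quadrilateral with four regular vertices. The sides of a tile $ab$ lie, in cyclic order, in facets $a^-,b^-,a^+,b^+$, where $aa^\pm$ and $bb^\pm$ belong to $\mathcal C$.

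A tile $a_0b_0$ is *$S$-flat* if there is a grid of facets $a_i,b_j$, with $|i|,|j|\le S$, such that each $a_ib_j$ with $|i|,|j|<S$ is a tile with sides in $a_{i\pm1}$ and $b_{j\pm1}$. We call this grid the *window* of the tile. Its vectors $x_{ij}$ are positive multiples of vertices of the polytope.

**LEMMA 2.** *Let $|\mathcal C|=g$ and $S\ge2$. All but $O(gS^3)$ free faces are $S$-flat tiles, and all but $O(gS^3)$ vertices are corners of such tiles.*

*Proof.* Suppose the facet $a$ contains $g_a$ members of $\mathcal C$, so that $\sum g_a=2g$. The adjacency graph of the 2-faces of $a$ is planar. Hence at most $6g$ edges of the polytope lie in two members of $\mathcal C$. A vertex on no such edge is regular, since each of its four edges is covered. Thus $O(g)$ vertices are irregular.

Consider the free faces of $a$ that are adjacent to at least three of its $g_a$ covering faces. A planar bipartite graph has at most twice as many edges as vertices, so these faces have at most $6g_a$ such adjacencies in all. A free face $ab$ with five or more sides is of this kind in $a$ or in $b$, with at least half of its sides counted. A free face with fewer sides is a tile or has an irregular vertex. Therefore the free faces that are not tiles have $O(g)$ sides in total.

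Across the side $abb^+$ of a tile $ab$ lies the free face $ab^+$. If this is a tile, it has the same facets $a^\pm$. Continuing in both directions gives a maximal *strip* of tiles $ab_j$. Each tile lies in two strips. A strip either ends at a side counted above or runs around the whole boundary of the face $aa^+\in\mathcal C$. So there are $O(g)$ strips.

The cone over the polytope meets the plane $\{a=0,\ a^-=a^+=1\}$ in a convex polygonal region, and the $b_j$ of a strip are consecutive sides of this region. Their normals turn through a total angle of at most $2\pi$. Call a tile *sharp* if the normals turn through at least $\pi$ within $2S$ steps from it, in some direction along one of its strips. There are $O(gS)$ sharp tiles.

From a given free face, walk up to $S$ steps along one strip and then up to $S$ steps along the crossing strip. A walk through tiles can be retraced from its last side in $O(S^2)$ ways. Hence, for all but $O(gS^3)$ starting faces, all such walks meet only tiles that are not sharp.

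For such a starting face, adjacent tiles share the facets at the ends of their common side. By induction on $|j|$, the tiles reached therefore have the form $a_ib_j$.

For $u$ positive at the vertex $a_ia_{i+1}b_jb_{j+1}$, the sign of $[a_ia_{i+1}b_jb_{j+1}u]$ does not depend on $u$. It is the same at adjacent vertices, where it equals the sign of a common $F$ or $G$. Thus all $F_{ij}$ and $G_{ij}$ have one sign. Finally, $[a_{i-1}a_ia_{i+1}b_kb_l]$ keeps this sign as long as the normals from $b_k$ to $b_l$ turn through less than $\pi$, and likewise with rows and columns exchanged. Lemma 1 shows that we have a grid. The assertion about vertices follows from the same counts. ∎

### Staircases

A grid with rows $a_0,\dots,a_{22}$ and columns $b_0,\dots,b_{22}$ is a *staircase* if some linear $u$ satisfies

$$u(x_{ij})<0\ \text{ for } i-j\in\{0,1\},\qquad u(x_{ij})>0\ \text{ for } i-j\in\{-1,2\}.$$

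For $2\le k\le20$ define

$$R_k=\frac{F_{k+1,k}\,F_{k,k-1}}{F_{kk}\,F_{k+1,k-1}},\qquad C_k=\frac{G_{kk}\,G_{k-1,k-1}}{G_{k-1,k}\,G_{k,k-1}}.$$

Let $y_k=-u(x_{kk})$ and $w_k=-u(x_{k,k-1})$. Apply $u$ to (1) at $(k,k)$ and at $(k+1,k)$, and drop the one positive term in each. This gives

$$\frac{y_{k-1}G_{kk}}{w_kG_{k-1,k}}+\frac{y_kF_{k,k-1}}{w_kF_{kk}}<1,\qquad \frac{w_kF_{k+1,k}}{y_kF_{k+1,k-1}}+\frac{w_{k+1}G_{kk}}{y_kG_{k+1,k}}<1.$$

The product of the two terms involving $F$ is $R_k$. The product of the first term involving $G$ and the second, taken at $k-1$, is $C_k$. Hence

$$R_k+C_k<1.\tag{2}$$

We say that the staircase has *row type* if $R_k<1/2$ for at least ten values of $k$. Otherwise $C_k<1/2$ for at least ten values, and it has *column type*.

**LEMMA 3.** *There is an absolute constant $M$ such that no grid contains $M$ staircases of row type that have the same sequence of rows, and whose columns are increasing subsequences lying in disjoint intervals. The same holds with rows and columns exchanged.*

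*Proof.* Suppose that there are $M$ such staircases. A constant fraction of them have $R_k<1/2$ at the same ten indices $k_1<\dots<k_{10}$. Keep only the rows and columns of these. For $2\le k\le 20$, fact (a) shows that

$$\rho_k(j)=F_{k+1,j}/F_{kj}=a_{k+2}(x_{kj})/a_{k-1}(x_{kj})$$

consists of at most three monotone pieces. If $M$ is large, all the $\rho_k$ are therefore monotone across some 261 successive staircases.

In each staircase, $R_k$ is the ratio of two successive values of $\rho_k$. By (2), every $\rho_k$ is nonincreasing in this range, and each $\rho_{k_n}$ is at least halved in every staircase.

Put $i_0=k_1$ and $i_n=k_n+1$ for $1\le n\le10$. Choose $j_0<\dots<j_{10}$ in our range, 26 staircases apart. The positive $11\times11$ matrix $E_{np}=F_{i_nj_p}$ satisfies

$$E_{np}E_{n'p'}\le2^{-26}E_{np'}E_{n'p}\qquad(n<n',\ p<p').$$

So the antidiagonal term of $\det E$ is at least $2^{26}>11!$ times any other term in absolute value, and $E$ is nonsingular. But $F_{ij}$ is a linear function of $b_j\wedge b_{j+1}$, which lies in a space of dimension 10. This is a contradiction. The proof for column type uses $G$ and $C_k$ in the same way. ∎

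**LEMMA 4.** *Let $0<d_0<d_1<\dots<d_{101}$ be integers. Consider a grid indexed by $|i|,|j|\le S$, where $S>d_{101}+1$, and a linear $u$ that is nonzero at every $x_{ij}$. Give $(i,j)$ the sign of $u(x_{ij})$. Suppose that:*

(i) *A lattice path of negative points leads from $(0,0)$ to a point with $\max(|i|,|j|)=d_{101}$.*

(ii) *For each $n\le100$ there are $j^-<0<j^+$, with $|j^\pm|\le d_{n+1}$, such that $(i,j^\pm)$ is positive for all $|i|\le d_n$. The same holds with the coordinates exchanged.*

*Then some rows and columns with indices at most $d_{101}$ in absolute value, each taken in increasing or decreasing order, form a staircase.*

*Proof.* Fix $n$. By (a), all negative points $(0,j)$ have $j^-<j<j^+$. If the path steps from $i$ to $i\pm1$, with both values in $[-d_n,d_n]$, then (a) carries this property from $i$ to $i\pm1$. The same is true of the other coordinate. Hence, if $i$ occurs as a first coordinate on the path and $j$ occurs as a second coordinate, then

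$$(i,j)\text{ is positive whenever }\min(|i|,|j|)\le d_n\text{ and }\max(|i|,|j|)\ge d_{n+1}.\tag{3}$$

In particular, the path avoids the axes after its last visit to $[-d_1,d_1]^2$. Replacing $a_i$ by $a_{1-i}$ or $b_j$ by $b_{1-j}$ if necessary, we may assume that this final part lies in the positive quadrant. By (3), both coordinates of its end exceed $d_{100}$. So on this part each coordinate takes every value from $d_2$ to $d_{100}$.

Put $i_k=d_{4k+2}$ and $j_k=d_{4k+4}$ for $0\le k\le24$. By (3), the points $(i_k,j_k)$ and $(i_{k+1}-1,j_k)$ are positive, and the path passes between them. Fact (b) gives the first of the following inequalities, and the second is symmetric:

$$u(x(i_k,i_{k+1};j_k,j_k+1))<0,\qquad u(x(i_{k+1},i_{k+1}+1;j_k,j_{k+1}))<0.\tag{4}$$

Let $Y_{kl}=u(x(i_k,i_{k+1};j_l,j_{l+1}))$ for $0\le k,l\le23$, and suppose $k-l\in\{-1,2\}$. By (3), all points of $[i_k,i_{k+1})\times[j_l,j_{l+1})$ are positive. Each $j\in[j_l,j_{l+1})$ occurs on the path, so (c) gives $u(x(i_k,i_{k+1};j,j+1))>0$. A second use of (c), together with (4), gives $Y_{kl}>0$.

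By (d) and (4), no two consecutive terms of

$$Y_{00},\,Y_{10},\,Y_{11},\,Y_{21},\,\dots,\,Y_{23,23}$$

are nonnegative. A nonnegative term between two negative ones would contradict (1) in the subgrid with rows $a_{i_k}$ and columns $b_{j_l}$, because the fourth corner is positive. So all terms except possibly the first and last are negative. The rows $a_{i_1},\dots,a_{i_{23}}$ and columns $b_{j_1},\dots,b_{j_{23}}$ form a staircase. ∎

### Proof of Theorem 1

We use two published facts about $n$ halfspaces in general position in $R^4$ that have a common interior point.

- For $r\ge1$, their intersection can be covered by $O(r^2)$ possibly unbounded simplices with disjoint interiors, each interior meeting at most $n/r$ of the bounding hyperplanes (the shallow cutting lemma of Matoušek [1992]).
- For $k\ge1$, at most $O(n^2k^2)$ intersection points of four bounding hyperplanes violate $k$ or fewer of the halfspaces (Clarkson and Shor [1989]).

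Let $\Omega$ be the polytope, and assume that $m$ is large. Put $\lambda=\lceil m^\delta\rceil$ and

$$d_0=\lambda^7,\qquad d_{n+1}=d_n^4,\qquad H=d_{101},\qquad S=H^{25},\qquad t=S^4=\lambda^\tau .$$

Here $\tau$ is an absolute constant. Put $j_0=3\tau+4$, $J=j_0+(16j_0+10)\tau$, and $\delta=1/(3J)$.

*Cells.* Since $\Omega$ is simple, we may assume that its facet hyperplanes are in general position. The single cell of level 0 is a large simplex containing $\Omega$. For a cell $D$, let $L(D)$ be the set of facets whose hyperplanes meet $D$.

To obtain the children of $D$, apply the cutting lemma to $L(D)$ with $r=2\lambda$, intersect with $D$, and triangulate. At most 20 hyperplanes touch a simplex without meeting its interior. Thus each cell has $O(\lambda^2)$ children, and the cells of each level $j\le J$ cover $\Omega$ and satisfy

$$|L(D)|\le m\lambda^{-j},\qquad \sum\nolimits_D|L(D)|^2=O(m^2).\tag{5}$$

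Now move the facets slightly inward so that they are also in general position with respect to the cells. This preserves (5) and the combinatorial type of $\Omega$. Delete the cells that miss $\Omega$. Every facet outside $L(D)$ is then positive on $D$.

*The cover.* Call a pair of facets *close* if, at some level, at least $\lambda$ of the sets $L(D)$ contain both. By (5) there are $O(m^2/\lambda)$ close pairs. Call a pair $a,b$ *bad* if there is an edge $abc$ with $c$ close to neither $a$ nor $b$. The 2-faces given by close or bad pairs form a cover. It remains to show that there are fewer than $m^2/\lambda$ bad pairs.

Suppose otherwise. Color the facets red and blue so that at least half of the bad pairs have one facet of each color. Keep these pairs, with $a$ red and $b$ blue. For each, fix its facet $c$ and a point $v$ of the edge $abc$ that lies on no cell boundary. Let $D_j$ be the cell of level $j$ that contains $v$.

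*Choice of a level.* Put two facets in the same *class* if they have the same color and their hyperplanes meet the same cells of level $j_0$. Which cells a hyperplane meets is determined by its signs at $O(\lambda^{2j_0})$ points of $R^4$. So the number of classes is $N=O(\lambda^{8j_0})$.

For a bad pair, let $\alpha_jm\lambda^{-j}$ be the number of members of $L(D_j)$ in the class of $a$. Define $\beta_j$ in the same way for $b$.

Discard the pair if $\alpha_0<1/(N\lambda^2)$, or if $\alpha_{j'}<\alpha_j/\lambda^2$ for some $j<j'$, and likewise for $\beta$. The first rule removes at most $m^2/\lambda^2$ pairs. The second removes at most $\lambda^{-2}(m\lambda^{-j'})^2$ pairs per cell of level $j'$, because the values of $\alpha_j$ over all classes sum to at most 1. In all, we lose $O(m^2/\lambda^2)$ pairs.

For a remaining pair, $\pi_j=\alpha_j\beta_j$ lies between $\lambda^{-16j_0-9}$ and 1. Start at $j=j_0$, and move to $j'\in(j,j+\tau]$ whenever $\pi_{j'}>\lambda\pi_j$. This process stops after at most $16j_0+9$ moves, at a level $j$ with

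$$\alpha_{j'}\le\lambda^3\alpha_j,\qquad\beta_{j'}\le\lambda^3\beta_j\qquad(j\le j'\le j+\tau).\tag{6}$$

Fix a value of $j$ that serves a constant fraction of the pairs, and keep only those pairs. For each of them write $D=D_j$, let $K$ be the class of $a$, and put $A=K\cap L(D)$. Define $B$ similarly from $b$. Our choice of $\delta$ ensures that $|A|,|B|\ge t$.

*Three more deletions.* Each of the following removes $O(m^2/\lambda^2)$ pairs. The last two are also applied to $B$.

First, discard the pair if the facet $c$ lies in the interior of $D$. Such a facet has $O(m\lambda^{-j})$ edges, so $O(m^2\lambda^{-j})$ pairs are lost.

Second, discard it if $|A|<t^3\lambda^{2-j}|K|$. Suppose the members of $K$ meet $n_K$ cells of level $j_0$. Then $\sum_K|K|n_K=O(m\lambda^{j_0})$, and $K$ meets $O(n_K\lambda^{2(j-j_0)})$ cells of level $j$. The loss is at most

$$\sum\nolimits_K O(n_K\lambda^{2(j-j_0)})\cdot t^3\lambda^{2-j}|K|\cdot m\lambda^{-j}=O(m^2t^3\lambda^{2-j_0})=O(m^2/\lambda^2).$$

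Third, let $V(D,A)$ count the intersection points of four members of $A$ that lie in $D$. Discard the pair if $V(D,A)>|A|^4/t^3$. These points violate at most $|A|$ members of $K$. So, for fixed $K$, the sum of $V(D,A)$ over the cells with $k\le|A|<2k$ is $O(|K|^2k^2)$. The loss from these cells is at most

$$m\lambda^{-j}\sum t^3V(D,A)/|A|^3=O(m\lambda^{-j}t^3|K|^2/k).$$

Summing over doubling values of $k\ge t^3\lambda^{2-j}|K|$, and then over $K$, gives $O(m^2/\lambda^2)$.

*A sample.* By (5), some triple $(D,A,B)$ belongs to at least $c_0|A||B|/\lambda$ of the remaining pairs, where $c_0>0$ is a constant. Fix this triple and keep only its pairs.

For $0\le n\le100$, the *$n$-cell* of a pair is its cell $D_{j'}$ with $\lambda^{j'-j}=t/d_n^3$. There are $O(t^2/d_n^6)$ different $n$-cells. By (6), each is met by at most a fraction $\lambda^3d_n^3/t$ of $A$, and likewise of $B$.

Choose $A'\subset A$ and $B'\subset B$ of size $t$, uniformly and independently. We claim that with positive probability:

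1. $A'\times B'$ contains at least $c_0t^2/(2\lambda)$ of our pairs;
2. $V(D,A')$ and $V(D,B')$ are at most $\lambda^2t$;
3. for each $n$, every $n$-cell is met by at most $2\lambda^3d_n^3$ members of each sample.

The first event has probability at least $c_0/(2\lambda)$, since the count never exceeds $t^2$. The second fails with probability at most $2/\lambda^2$, by Markov's inequality. The third fails with probability exponentially small in $\lambda$, by the Chernoff bound for sampling without replacement. This proves the claim, and we fix such samples.

Let $Q$ be the part of $D$ on which all members of $A'\cup B'$ are nonnegative. This is a simple polytope. Its 2-faces, other than those $ab$ with $a\in A'$ and $b\in B'$, form a cover of $Q$.

This cover has size $O(\lambda^2t)$. Only $O(t)$ faces lie in the five facets of $D$, because a 3-polytope has linear complexity. The faces with both facets in $A'$ give distinct 2-faces of the polytope cut from $D$ by $A'$ alone, which has $O(t)+V(D,A')$ vertices. The same holds for $B'$.

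*Choice of a tile.* Each of our sampled pairs is a free face of $Q$ containing its point $v$. By Lemma 2, all but $O(\lambda^2tS^3)$ of them are $S$-flat tiles. Call such a tile *good* if, for every $n\le100$, the tiles $a_ib_l$ of its window with $|i|,|l|\le d_n$ lie in its $n$-cell.

By property 3 and the linear complexity of 3-polytopes, the boundary of an $n$-cell meets $O(\lambda^3d_n^3)$ free faces. Each of these is within distance $d_n$ of $O(d_n^2)$ flat tiles. Over all $n$-cells, this spoils $O(\lambda^3t^2/d_n)$ tiles. Hence at least $c_0t^2/(4\lambda)$ tiles are good.

We exclude two further sets of good tiles. There are at most $t^2$ tiles, and a strip through a flat tile has length at least $S$. So for $d\le S$ these strips can be divided into $O(t^2/d)$ blocks of at most $d$ consecutive tiles.

First, exclude a good tile if, for some $n\le100$ and one of its four directions, fewer than $d_{n+1}/\lambda^2$ of the next $d_{n+1}$ tiles are good. Each block of length $d_{n+1}$ contains $O(d_{n+1}/\lambda^2)$ tiles that fail along it. This excludes $O(t^2/\lambda^2)$ tiles.

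Second, exclude a good tile if its window contains a staircase with indices at most $H$ in absolute value. Consider a block of at most $S/2$ tiles $ab_l$ that contains a flat tile. All the staircases in question lie in the window of that tile. There are $O(H^{23})$ choices for their rows, and two directions for their columns. For each choice, Lemma 3 allows staircases of row type at only $O(H)$ tiles of the block. Column type is treated in the same way along the crossing strips. This excludes $O(t^2H^{24}/S)=O(t^2/H)$ tiles.

Some good tile $ab$ remains. Let $c$ and $v$ be its facet and its point.

*The contradiction.* Put $u=c-\varepsilon$. Take $\varepsilon>0$ so small that $u$ is positive on every cell missed by the hyperplane of $c$, and so that $u$ vanishes at no vertex of $Q$. We verify the hypotheses of Lemma 4 for the window of $ab$.

Since $u(v)<0$, some corner of $ab$ is negative, and we number the window so that this corner is $x_{00}$. The facet $c$ of $\Omega$ reaches the boundary of $D$, so some vertex of $Q$ on that boundary is negative too. The vertices of a polytope in an open halfspace induce a connected graph, and no vertex of the window lies on the boundary of $D$. This proves (i).

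Fix $n$ and a direction along the strip of tiles $ab_l$. At least $d_{n+1}/\lambda^2$ of the next $d_{n+1}$ tiles are good. By property 3, they have at least

$$\frac{d_{n+1}}{2\lambda^5d_n^3}\ge\lambda$$

different $n$-cells, and the hyperplane of $a$ meets all of them. Since $c$ is not close to $a$, its hyperplane misses one of these cells, say that of $ab_l$. This cell contains the vertices $x_{il}$ for all $|i|\le d_n$, so they are positive. The same argument applies along the other strip, since $c$ is not close to $b$. This proves (ii).

Lemma 4 now gives a staircase of the kind we excluded. This contradiction completes the proof. ∎

## 2. THE MINIMIZATION ALGORITHM

We count arithmetic operations and comparisons on real numbers. Expectations refer only to the random choices of the algorithm.

**THEOREM 2.** *For each $k$ there is a $\gamma>0$ such that problem (P), with $f$ a concave polynomial of degree at most $k$ on $R^4$, can be solved exactly in $O(m^{2-\gamma})$ expected operations.*

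We use three standard routines. In each, $\eta>0$ is arbitrary and the bounds may be expected bounds.

- The intersection of $n$ halfspaces in $R^3$ can be computed in time $O(n\log n)$ (Clarkson and Shor [1989]).
- After $O(n^{2+\eta})$ preprocessing of $n$ halfspaces in $R^4$, the point where a ray leaves their intersection can be found in polylogarithmic time (Matoušek and Schwarzkopf [1993]). As in Chan [1996], one such query moves from a vertex to an adjacent one.
- After $O(n^{\lfloor d/2\rfloor+\eta})$ preprocessing of $n$ points in $R^d$, the points in a query halfspace can be listed in time $O(\log n)$ plus their number (Clarkson and Shor [1989]).

We may assume that $\Omega$ is simple and four-dimensional, by the usual symbolic perturbation (Edelsbrunner and Mücke [1990]). Relax the $i$th inequality by $\varepsilon^i$. The routines, and our own tests, branch on signs of polynomials of bounded degree in boundedly many data, and each such sign for small $\varepsilon$ takes constant time to find. A basis that is optimal for all small $\varepsilon>0$ is optimal at $\varepsilon=0$.

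Put $s=m^{\delta/5}$ and $S=\lceil10s\ln m\rceil$. The scheme is as follows.

*Step 1.* Mark each inequality independently with probability $1/s$. Compute each marked facet as a three-dimensional polytope. Call its vertices marked.

*Step 2.* Take each vertex on exactly two marked facets $a_0,b_0$, with each of the two ways of naming its other facets $a_1,b_1$. Walk around the 2-face $a_0a_1$, starting along the side in $b_1$. Record the facets $b_2,b_3,\dots$ of the following sides until a marked one, $b_{q+1}$, appears. Obtain $a_2,\dots,a_{p+1}$ from the 2-face $b_0b_1$ in the same way. Abandon the attempt unless $2\le p,q\le S$.

For $0\le i\le p$ and $0\le j\le q$, let $\xi_{ij}$ denote the common zero of $a_i,a_{i+1},b_j,b_{j+1}$. Call it a boundary point if $i\in\{0,p\}$ or $j\in\{0,q\}$, and an inner point otherwise. The inner points are not listed. Accept this *rectangle* if:

(i) all $F_{ij}$, all $G_{ij}$ and all $[a_ia_{i+1}b_jb_{j+1}\mathbf 1]$ are nonzero and have one sign, where $\mathbf 1$ is the constant function;

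(ii) every boundary point is a marked vertex;

(iii) an inner point with the least value of $f$ is feasible.

If it is accepted, close each edge of $\Omega$ that leaves a boundary point in the direction of an adjacent inner point.

*Step 3.* Follow every edge that leaves a marked vertex and is not closed. If it ends at a new unmarked vertex, list the whole component of that vertex in the graph of unmarked vertices. If no vertex is marked, list all vertices.

*Step 4.* Return the best of the marked vertices, the vertices listed in Step 3, and the points found in test (iii) of the accepted rectangles.

*Proof of Theorem 2. Correctness.* Let $W$ consist of the marked vertices, the listed vertices, and the inner points of all accepted rectangles. Each point of $W$ is the apex of a cone that contains $\Omega$ and is defined by four independent inequalities.

Each of the four extreme rays of this cone contains another point of $W$. For inner points and closed edges this follows from (i) and (ii). For instance, $\xi_{i+1,j}$ lies on $a_{i+1},b_j,b_{j+1}$ and has $a_i>0$. For all other edges it follows from Step 3.

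Consequently, a point that minimizes a linear function over $W$ also minimizes it over its own cone. Hence $\Omega\subset\operatorname{conv}W$, and concavity gives $\min_Wf\le\min_\Omega f$. By (iii), the minimum over $W$ is attained at the feasible point returned in Step 4. This is the outer approximation argument of Falk and Hoffman [1976].

*Steps 1 and 2.* Step 1 takes $O(m^2s^{-1}\log m)$ expected time. Since $\Omega$ has $O(m^2)$ vertices, the expected numbers of marked vertices and of rectangles are $O(m^2/s)$ and $O(m^2/s^2)$.

Each determinant in (i) is a polynomial of bounded degree in data that depend only on $i$ and data that depend only on $j$. After clearing denominators, so is $f(\xi_{ij})-\theta$, for any given $\theta$. Such a polynomial is an inner product $\langle U_i,V_j\rangle$ in a dimension $d\ge2$ that depends only on $k$.

Divide the $U_i$ into groups of size $S^{1/d}$ and use the third routine on each group. This lists the pairs $(i,j)$ of a given sign in time $O(S^{2-1/d}\log S)$ plus their number. We perform test (i) in this way, stopping at the first wrong sign.

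To find the best inner point, let $\theta$ be the least value of $f$ at $S$ random inner points. Then list the inner points with $f<\theta$, of which there are at most $S$ in expectation. Test (ii) takes $O(S\log m)$ time. Apart from one ray query for each feasibility test, Step 2 therefore costs $m^2s^{-1/d}$, up to logarithmic factors.

*Step 3.* By Theorem 1 and Lemma 2, all but $O(m^{2-\delta}S^3)$ vertices are corners of $S$-flat tiles. Fix such a vertex. With probability $1-O(m^{-2})$, its window has a marked row and a marked column within distance $S/2$ on each side of it.

In that event, if the vertex is unmarked, it is an inner point of a rectangle that consists of true vertices. This rectangle is accepted. Its inner points form a whole component of the graph of unmarked vertices, and all edges entering that component are closed. So the vertex is not listed. Step 3 thus lists $O(m^{2-\delta}S^3)=O(m^2/s)$ vertices in expectation.

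*Ray queries.* In all we make $O(m^2/s)$ queries in expectation. Following Chan [1996], divide the inequalities into about $\sqrt s$ equal groups and preprocess each group separately. The total cost of preprocessing and queries is $O(m^{2+\eta}/\sqrt s)$. Taking $\eta$ small proves the theorem for any $\gamma<\delta/(5d)$. ∎

**COROLLARY.** *Given $m$ points in $R^3$ and a nonempty polytope $T\subset R^3$ defined by $O(m)$ inequalities, such as their convex hull, one can find a largest sphere with center in $T$ and none of the points inside it in $O(m^{2-\gamma})$ expected operations, for an absolute constant $\gamma>0$.*

*Proof.* Let $Z$ exceed $\|x\|^2$ throughout $T$. Minimize the concave quadratic $z-\|x\|^2$ subject to $x\in T$, $z\le Z$, and $z\ge2p^Tx-\|p\|^2$ for each given point $p$. For fixed $x$, the least value of the objective is $-\min_p\|x-p\|^2$. Now apply Theorem 2. ∎

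## 3. CONCLUSION

Every vertex of a polytope can be a strong local minimum of a concave function. In four variables, with a polynomial objective of fixed degree, this does not force an algorithm to spend the quadratic time that enumeration needs in the worst case. A simple polytope with nearly quadratically many vertices must consist mostly of large grids, and a grid can be searched from its rows and columns alone.

The saving proved here is of theoretical interest only, since our proof gives a value of $\delta$ near $10^{-130}$. We do not know the true exponent in either theorem. The proof also uses the linear complexity of three-dimensional polytopes throughout, and we make no claim about five or more variables.
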